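\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\revR}{\overleftarrow{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Bin}{\textsc{Binary}}
\newcommand{\Runs}{\textsc{Runs}}
\newcommand{\Main}{\textsc{Select}}

\begin{document}

\title{Weighted Throughput of Preemptive Equal-Length Jobs\\
on One Machine in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ jobs of a common length, with release times, deadlines and
weights, that are to be run preemptively on one machine so that the jobs
finished on time have maximum total weight. The best previous bound for this
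problem, $(1|r_j;p_j{=}p;\mathrm{pmtn}|\sum w_jU_j)$, is $O(n^4)$, due to
Baptiste, Chrobak, D\"urr, Jawor and Vakhania. We give a deterministic
combinatorial algorithm with running time $n^{3+o(1)}$. More generally, if the
$(\max,+)$-product of $n\times n$ matrices takes time $O(n^\gamma)$, where
$2\le\gamma\le3$, then our algorithm runs in time $n^{(3+\gamma)/2+o(1)}$.
Two recent subcubic algorithms for this product then give $O(n^{2.9998})$ for
polynomially bounded weights and $O(n^{2.9965})$ for arbitrary weights,
respectively. All bounds count arithmetic operations at unit cost.
\end{abstract}

\section{Introduction}

An instance of our problem consists of $n$ jobs, each of which needs $p$ units
of time on a single machine. Job $j$ can be processed only in its window
$[r_j,d_j)$, it can be interrupted and resumed, and it earns its weight
$w_j\ge0$ if it is completed. All these numbers are integers. We look for a
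schedule that maximizes the total weight earned, called the \emph{weighted
throughput}. The three-field name of the problem is
$(1|r_j;p_j{=}p;\mathrm{pmtn}|\sum w_jU_j)$. It is a basic model of an
overloaded processor that has to decide which requests to drop.

Baptiste~\cite{Bap99} proved that the problem is polynomial, with an
$O(n^{10})$-time algorithm. Baptiste, Chrobak, D\"urr, Jawor and
Vakhania~\cite{BCDJV} lowered the bound to $O(n^4)$ and asked whether it can be
lowered again. Their bound is the one reported in the recent
survey~\cite{VWRP24}, and we know of no later improvement. For unit weights,
$O(n\log n)$ time suffices~\cite{Law94}. For arbitrary job lengths the problem
contains the knapsack problem, and it can be solved in pseudo-polynomial
time~\cite{Law90}.

We answer the question of~\cite{BCDJV} with a reduction to the
$(\max,+)$-product of matrices. If this product takes time $O(n^\gamma)$, where
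$2\le\gamma\le3$, then an optimal schedule can be found in time
\[
 n^{(3+\gamma)/2}\cdot 2^{O(\sqrt{\log n\log\log n})}
\]
(Theorem~\ref{thm:main}). The textbook product thus gives $n^{3+o(1)}$, and the
proof of this bound is self-contained. The subcubic products in the recent
preprints of Alman and Vassilevska Williams~\cite{AV26} and of Essayag and
Zabokritskiy~\cite{EZ26} bring the exponent below $3$; see
Figure~\ref{fig:bounds}. For comparison, the dynamic program of~\cite{BCDJV}
has $n$ rounds of cubic cost, so even one fast product per round would leave
it with exponent $1+\gamma$.

\begin{figure}[htbp]
\centering\small
\begin{tabular}{lll}\hline
Running time & Weights & Source\\ \hline
$O(n^{10})$ & arbitrary & \cite{Bap99}\\
$O(n^4)$ & arbitrary & \cite{BCDJV}\\
$n^{3+o(1)}$ & arbitrary & this paper, no fast matrix multiplication\\
$O(n^{2.9998})$ & at most $n^{O(1)}$ & this paper, with the product of \cite{AV26}\\
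$O(n^{2.9965})$ & arbitrary & this paper, with the product of \cite{EZ26}\\ \hline
\end{tabular}
\caption{Deterministic algorithms for
$(1|r_j;p_j{=}p;\mathrm{pmtn}|\sum w_jU_j)$, with unit-cost arithmetic.}
\label{fig:bounds}
\end{figure}

Like~\cite{Law90,BCDJV}, we start from the decomposition of an
earliest-deadline schedule into busy blocks. Those algorithms add one job at a
time. We add a whole class of jobs at a time, namely the jobs that are
released in one short segment of the time axis and are due in another. The
obstacle is the long stretch that may lie between the two segments. We show
that it can be handled in a rounded instance with only two residues modulo
$p$, and there we break it into short pieces with the hitting-set method of
Ullman and Yannakakis~\cite{UY91}.

\section{Preliminaries}

\paragraph{Terminology and notation.}
A set of jobs is \emph{feasible} if some schedule completes all of them. Jobs
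with $d_j<r_j+p$ are discarded. An arithmetic operation on integers that are
polynomially bounded in $n$ and in the input numbers takes unit time.
Logarithms are binary, $\tO$ hides polylogarithmic factors, and the maximum of
the empty set is $-\infty$.

\paragraph{Earliest-deadline schedules.}
By a classical result (see Horn~\cite{Hor74}), a set is feasible if and only
if each interval $[x,y)$ contains the windows of at most $(y-x)/p$ of its
jobs. In that case the earliest-deadline rule schedules it in time
$O(n\log n)$, with preemptions at integer times only. So it is enough to find
a feasible set of maximum weight.

We first shorten the time axis. Run all jobs, ignoring deadlines and never
idling while work is pending. Each maximal busy interval has the form
$[a,a+kp)$, where $k$ is the number of jobs released in it. The
earliest-deadline schedule of a subset never has more pending work than this
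schedule, so it has none left from these $k$ jobs at time $a+kp$. We can thus
lower their deadlines to at most $a+kp$ and solve the busy intervals
separately. Our time bounds are superlinear, so we may assume that there is
only one busy interval. After shifting and dividing all times by $p$,
\emph{every job has length $1$ and every window lies in $[0,n]$}.

\paragraph{Networks.}
The recursion works with a more general type of instance. A \emph{network}
$\cN$ is a finite list of \emph{vertices} and \emph{marks}. We write $<$ for
the order of the list, and we call the number of its entries the \emph{size}
of $\cN$. Each job $j$ of the network has an integer weight $w_j\ge0$ and two
marks $r_j<d_j$, its release and its deadline. It is \emph{inside} $(x,y)$ if
$x<r_j<d_j<y$. Some pairs of vertices $x<y$ are joined by an arc of integer
weight $M(x,y)\ge0$. For all other pairs, $M(x,y)=-\infty$.

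Each vertex $x$ has a \emph{phase} $\phi(x)\in[0,1)$. For any two vertices
$x,y$, in either order, define the \emph{carry} and the \emph{length} by
\[
 \kappa(x,y)=\begin{cases}1&\text{if }\phi(y)<\phi(x),\\0&\text{otherwise,}\end{cases}
 \qquad
 \lambda(x,y)=\kappa(x,y)+\phi(y)-\phi(x)\in[0,1).
\]
We write $[x,y,z]$ if $\lambda(x,y)+\lambda(y,z)=\lambda(x,z)$. This is
equivalent to $\lambda(x,y)\le\lambda(x,z)$, and also to
$\kappa(x,y)+\kappa(y,z)=\kappa(x,z)$.

Let $P$ be a path from $s$ to $t$, possibly a single vertex, and let $S$ be a
set of jobs inside $(s,t)$. For vertices $x\le y$ of $P$, let $\ell(x,y)$ be
the total length of the arcs of $P$ between them, and let $N_S(x,y)$ be the
number of jobs of $S$ inside $(x,y)$. The \emph{slack} of the pair is
\[
 \sigma(x,y)=\ell(x,y)-N_S(x,y).
\]
We call $(P,S)$ a \emph{plan} from $s$ to $t$ if all slacks are nonnegative.
The slack of the plan is $\sigma(s,t)$, and the plan is \emph{tight} if this
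slack is $0$. The weight of $(P,S)$ is the total weight of its arcs and jobs.
Informally, an arc stands for jobs that were chosen earlier, and its length is
the idle time they leave.

The \emph{input network} has one vertex for each time that is a release time,
a deadline, or a multiple of $1/2$ in $[0,n]$. Its phase is the fractional
part of that time. Entries are sorted by time, and at equal times deadlines
precede the vertex and releases follow it. Consecutive vertices are joined by
arcs of weight $0$. Here $\ell(x,y)$ is the time between $x$ and $y$. Hence
the job sets of the plans from the first vertex to the last are exactly the
feasible sets.

The \emph{mirror image} of a network is obtained by reversing the list and the
arcs, exchanging releases with deadlines, and negating the phases modulo $1$.
This preserves arc lengths and plans.

\paragraph{Matrix products.}
Let $(X\otimes Y)(u,v)=\max_z\{X(u,z)+Y(z,v)\}$. We fix $\gamma\in[2,3]$ such
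that this product takes time $O(m^\gamma)$ for $m\times m$ integer matrices.
Entries $-\infty$ are simulated by large negative numbers. A maximizing index
$z$, or \emph{witness}, is found for every entry by multiplying both matrices
by $m+1$ and adding $z$ to column $z$ of $X$.

We will also restrict the maximum by a condition $[\cdot,\cdot,\cdot]$ on
$u,z,v$ in some order. Such a condition depends on three carries, one for each
pair of these vertices. So we split each of $X$ and $Y$ into two matrices by
the relevant carry, compute the four products, and select the permitted ones
for each $(u,v)$. This takes time $O(m^\gamma)$ too.

\section{An $n^{(3+\gamma)/2+o(1)}$-Time Algorithm}

For a vertex $y$ and a phase $\theta$, the \emph{sink} $\omega_{y,\theta}$ is
a new vertex of phase $\theta$ at the end of the list, with a single arc from
$y$, of weight $0$. The \emph{source} $\alpha_{y,\theta}$ is a new vertex of
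phase $\theta$ at the front of the list, with a single arc to $y$, of weight
$0$. We compute three tables, and we name the network in a subscript when
necessary:
\begin{align*}
 F(s,t)&=\text{the maximum weight of a tight plan from $s$ to $t$},\\
 R(s,y)&=F(s,\omega_{y,\phi(s)}),\text{ in the network with this sink added},\\
 \revR(y,t)&=F(\alpha_{y,\phi(t)},t),\text{ in the network with this source added}.
\end{align*}
A tight plan from $s$ to $\omega_{y,\phi(s)}$ is called a \emph{run} from $s$
to $y$. It plays the part of a busy block that starts at $s$ and ends less
than one time unit after $y$. The table $\revR$ is the transposed table $R$ of
the mirror image.

If no job is inside $(s,t)$, then $F(s,t)$ is the maximum weight of a path of
length $0$ from $s$ to $t$. The same holds for $R(s,t)$ if no job is released
after $s$. We call these entries \emph{trivial}. In a network of size $m$,
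repeated squaring gives all of them in time $\tO(m^\gamma)$.

\subsection{Recursive Formulas}

A \emph{cut} $c$ is a position between entries of the list, or at one of its
ends. The networks $\cN_{<c}$ and $\cN_{>c}$ consist of the vertices, arcs and
jobs that lie entirely before $c$ and entirely after $c$, respectively. Jobs
with $d_j<c$ are \emph{early}, and the others are \emph{late}. The
\emph{contraction} $\cN/c$ keeps all vertices and deletes the early jobs. It
also replaces the arcs leaving each vertex $x<c$ by arcs with weights
\begin{equation}\label{eq:contract}
 M'(x,v)=\max_{y<c}\bigl\{R_{\cN_{<c}}(x,y)+M(y,v):[y,x,v]\bigr\}.
\end{equation}
The following lemma is the block decomposition of~\cite{Law90,BCDJV}, adapted
to networks and to many jobs at once.

\begin{lemma}\label{lem:contract}
For all vertices $s\le t$ with $t>c$ and every $\delta\ge0$, the maximum weight
of a plan from $s$ to $t$ with slack $\delta$ is the same in $\cN$ and in
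$\cN/c$.
\end{lemma}

\begin{proof}
Nothing changes after $c$, so assume that $s<c$. Given a path $P$ of $\cN$
from $s$ to $t$, a set $E$ of early jobs and a set $S'$ of late jobs, all
inside $(s,t)$, put
\[
 \psi(u)=\ell(s,u)-|\{j\in E:r_j<u\}|\qquad(u\in P).
\]
The slacks of $(P,E\cup S')$ satisfy
\begin{equation}\label{eq:psi}
 \sigma(x,y)=\psi(y)-\psi(x)-N_{S'}(x,y)\qquad\text{whenever }y>c.
\end{equation}

\emph{From $\cN$ to $\cN/c$.} Let $(P,E\cup S')$ be a plan. Call $v\in P$ a
\emph{record} if $\psi(v)\ge\psi(u)$ for all earlier $u\in P$. Then $s$ is a
record, and by~\eqref{eq:psi} so is every vertex of $P$ after $c$. Let $x<v$
be consecutive records with $x<c$. Let $y$ be the predecessor of $v$ on $P$,
so that $y<c$, and let $E_x=\{j\in E:x<r_j<v\}$. We have $\psi(u)\le\psi(x)$
for $x\le u\le y$, and $\psi(x)\le\psi(v)$. Therefore
\[
 \ell(x,y)\le|E_x|\le\ell(x,y)+\lambda(y,v)<\ell(x,y)+1.
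\]
The only integer in $[\ell(x,y),\ell(x,y)+1)$ is $\ell(x,y)+\lambda(y,x)$, so
this is $|E_x|$. It follows that $[y,x,v]$ holds and that
\begin{equation}\label{eq:step}
 \psi(v)-\psi(x)=\lambda(y,v)-\lambda(y,x)=\lambda(x,v).
\end{equation}
Extend the part of $P$ from $x$ to $y$ by the sink $\omega=\omega_{y,\phi(x)}$,
and give it the jobs $E_x$. For each vertex $u$ of this part,
\begin{equation}\label{eq:sink}
 \sigma(u,\omega)=\psi(x)-\psi(u).
\end{equation}
This is nonnegative, and it is $0$ for $u=x$. The other slacks are the same as
in the given plan. So we have a run from $x$ to $y$ in $\cN_{<c}$, and
$M'(x,v)$ is at least its weight plus $M(y,v)$.

Thus the records form a path $P'$ of $\cN/c$, and $(P',S')$ weighs at least as
much as $(P,E\cup S')$. By~\eqref{eq:step}, lengths along $P'$ are differences
of $\psi$. So, by~\eqref{eq:psi}, the pairs of $P'$ that end after $c$ keep
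their slacks. The pairs that end before $c$ have no job of $S'$ inside. Hence
$(P',S')$ is a plan with the same slack.

\emph{From $\cN/c$ to $\cN$.} Let $(P',S')$ be a plan of $\cN/c$. Replace each
of its arcs $(x,v)$ with $x<c$ by a run from $x$ to $y$, without the sink, and
an arc $(y,v)$ that attain~\eqref{eq:contract}. The jobs of this run are
released between $x$ and $y$, because the arc from $y$ to the sink has length
less than $1$. So different runs have disjoint job sets. Let $E$ be their
union and let $P$ be the resulting path. The weight has not changed. Since a
run is tight, it has $\ell(x,y)+\lambda(y,x)$ jobs, and so \eqref{eq:step} and
\eqref{eq:sink} hold again. For $u\in P$, let $u^\circ$ be the last vertex of
$P'$ with $u^\circ\le u$. Lengths along $P'$ are differences of $\psi$, and
$\psi(u)\le\psi(u^\circ)$ by~\eqref{eq:sink}.

Consider any vertices $x\le y$ of $P$. If $y>c$, then by~\eqref{eq:psi} the
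slack $\sigma(x,y)$ is at least the slack of $(x^\circ,y)$ in $(P',S')$, with
equality if $x=x^\circ$. If $y<c$ and $x\ge y^\circ$, then $\sigma(x,y)$ is a
slack within one run. If $y<c$ and $x<y^\circ$, then every chosen job inside
$(x,y)$ belongs to $E$, and it is either inside $(y^\circ,y)$ or released
between $x$ and $y^\circ$. Hence
\[
 \sigma(x,y)\ge\sigma(y^\circ,y)+\psi(y^\circ)-\psi(x)\ge0,
\]
as $\psi(x)\le\psi(x^\circ)\le\psi(y^\circ)$. So $(P,E\cup S')$ is a plan with
the same slack as $(P',S')$.
\end{proof}

The mirror image of contraction is denoted $c\backslash\cN$. It deletes the
jobs released after $c$, and it replaces the arcs entering each vertex $y>c$
by arcs with weights
\begin{equation}\label{eq:mirror}
 M''(z,y)=\max_{v>c}\bigl\{M(z,v)+\revR_{\cN_{>c}}(v,y):[z,y,v]\bigr\}.
\end{equation}
By symmetry, Lemma~\ref{lem:contract} holds for $c\backslash\cN$ with the
hypothesis $s<c$ in place of $t>c$.

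Either operation yields a formula for $R$. For the second one we need an
auxiliary network $\cN^*$. It consists of $\cN_{>c}$ preceded by the vertices
$s<c$, which we call its \emph{front vertices}. There are no marks or arcs
among them, and their arcs to vertices $v>c$ have weights
\begin{equation}\label{eq:star}
 M^*(s,v)=\max_z\bigl\{R_{c\backslash\cN}(s,z)+M(z,v):[z,s,v]\bigr\}.
\end{equation}

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] If $y>c$, then $R_\cN(s,y)=R_{\cN/c}(s,y)$. If $y<c$, then
\[
 R_\cN(s,y)=\max_{x<c}\bigl\{R_{\cN/c}(s,x)+R_{\cN_{<c}}(x,y):[y,x,s]\bigr\}.
\]
\item[(b)] If $s>c$, then $R_\cN(s,y)=R_{\cN^*}(s,y)$. If $s<c$, then
\[
 R_\cN(s,y)=\max\bigl\{R_{c\backslash\cN}(s,y),\,R_{\cN^*}(s,y)\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cN^+$ be $\cN$ with the sink $\omega=\omega_{y,\phi(s)}$ added after $c$.

(a) The network $\cN^+/c$ is $\cN/c$ together with $\omega$ and the arcs
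entering it. If $y>c$, the only such arc is $(y,\omega)$. If $y<c$, they are
the arcs $(x,\omega)$ with $[y,x,s]$, of weight $R_{\cN_{<c}}(x,y)$. Apart from
the weight of its last arc, a tight plan from $s$ that ends with $(x,\omega)$
is the same thing as a run from $s$ to $x$ in $\cN/c$. Now apply
Lemma~\ref{lem:contract} to $\cN^+$.

(b) A run from $s>c$ uses only $\cN_{>c}$, which gives the first statement.
Let $s<c$. The network $c\backslash\cN^+$ is $c\backslash\cN$ together with
$\omega$ and the arcs~\eqref{eq:mirror} entering it. As in~(a), the mirror
image of Lemma~\ref{lem:contract} gives
\[
 R_\cN(s,y)=\max_{z,\;v>c}\bigl\{R_{c\backslash\cN}(s,z)+M(z,v)
   +\revR_{\cN^+_{>c}}(v,\omega):[z,s,v]\bigr\}.
\]
The choice $v=\omega$ forces $z=y$ and contributes $R_{c\backslash\cN}(s,y)$.
Any other $v$ contributes $M^*(s,v)+\revR_{\cN^+_{>c}}(v,\omega)$. The source
in the definition of this value $\revR$ has phase $\phi(s)$ and precedes all
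marks, just as $s$ does in $\cN^*$. So the contribution of $v$ is the maximum
weight of a run from $s$ to $y$ in $\cN^*$ with first arc $(s,v)$. These are
all runs from $s$ in $\cN^*$, except for the run of weight $0$ from $s$ to
itself, which also exists in $c\backslash\cN$.
\end{proof}

\subsection{Two-Sided Networks}

A network is \emph{two-sided} if its list is divided into three consecutive
parts, \emph{left}, \emph{middle} and \emph{right}, with all releases in the
left part and all deadlines in the right part. Only a pair formed by a left
and a right vertex can then have negative slack. Our aim in this subsection is
to remove a large middle part.

For a pair $(P,S)$ as in the definition of a plan, let $\tau(x,y)$ be the sum
of the carries of the arcs of $P$ between $x$ and $y$, minus $N_S(x,y)$. Then
$\tau(x,y)=\sigma(x,y)+\phi(x)-\phi(y)$, and $\tau$ is an integer. Therefore
\begin{equation}\label{eq:round}
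 \sigma(x,y)\ge0\ \Rightarrow\ \tau(x,y)\ge0,
 \qquad
 \tau(x,y)\ge1\ \Rightarrow\ \sigma(x,y)>0.
\end{equation}
Suppose that $P$ goes from a left vertex $x_0$ to a right vertex $y_0$ and that
$S$ is inside $(x_0,y_0)$. We call $(P,S)$ a \emph{core} if $\tau(x_0,y_0)=0$
and $\tau(x,y)\ge1$ for every other left--right pair of $P$. Let
$\Pi(x_0,y_0)$ be the maximum weight of such a core. Cores depend on the phases
only through the carries of the arcs.

Define $\cN^\circ$ by deleting the middle part and all arcs from left to right,
and then adding an arc of weight $\Pi(x_0,y_0)$ for every left--right pair with
$\phi(x_0)\le\phi(y_0)$ that has a core.

\begin{lemma}\label{lem:core}
If $s$ is a left vertex and $t$ is a right vertex, then
$F_\cN(s,t)=F_{\cN^\circ}(s,t)$.
\end{lemma}

\begin{proof}
Take a tight plan of $\cN$ from $s$ to $t$. Its length is an integer, so
$\phi(s)=\phi(t)$ and $\tau(s,t)=0$. Among its left--right pairs with $\tau=0$,
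choose $(x_0,y_0)$ minimal under inclusion. By~\eqref{eq:round}, the subpath
from $x_0$ to $y_0$ and the chosen jobs inside $(x_0,y_0)$ form a core.
Moreover, $0\le\sigma(x_0,y_0)=\phi(y_0)-\phi(x_0)$. So $\cN^\circ$ has the arc
$(x_0,y_0)$, and its length is $\sigma(x_0,y_0)$. Replacing the core by this
arc preserves the slack of every remaining left--right pair and does not
decrease the weight.

Conversely, a tight plan of $\cN^\circ$ from $s$ to $t$ has exactly one arc
$(x_0,y_0)$ from left to right. That arc is shorter than $1$, so no job of the
plan is inside $(x_0,y_0)$. Replace the arc by a core of the same weight; no
job is then used twice. The pairs that enclose $(x_0,y_0)$, including this pair
itself, keep their slacks. The other left--right pairs within the core have
$\tau\ge1$. For a left--right pair with $x_0<x<y_0<y$, counting each job gives
\[
 N_S(x,y)+N_S(x_0,y_0)\le N_S(x_0,y)+N_S(x,y_0).
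\]
For the sums of carries the same relation holds with equality. Hence
\[
 \tau(x,y)\ge\tau(x_0,y)+\tau(x,y_0)-\tau(x_0,y_0)\ge0+1-0.
\]
The case $x<x_0<y<y_0$ is symmetric. By~\eqref{eq:round} we have a tight plan
of $\cN$.
\end{proof}

Let $s$ be a left vertex, and apply Lemma~\ref{lem:core} after adding the sink
$\omega_{y,\phi(s)}$ to the right part. The cores that end at this sink depend
on $s$ only through the carry $b=\kappa(y,s)$ of its arc. Let $\Pi_b(x,y)$ be
the maximum weight of such a core that starts at $x$. Classifying plans by
their last arc, we obtain
\begin{equation}\label{eq:elim}
 R_\cN(s,y)=\max\begin{cases}
  R_{\cN^\circ}(s,y)\qquad\text{(only if $y$ is a right vertex)},\\[1ex]
  \displaystyle\max_{x\text{ left},\ \phi(x)\le\phi(s)}
   \bigl\{R_{\cN^\circ}(s,x)+\Pi_{\kappa(y,s)}(x,y)\bigr\}.
 \end{cases}
\end{equation}
This takes two matrix products. All other rows of $R_\cN$ are trivial.

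It remains to compute cores. Call a network \emph{binary} if all its phases
are $0$ or $1/2$.

\begin{lemma}\label{lem:binary}
For a two-sided network of size $m$ with $q$ jobs, computing the tables $\Pi$,
$\Pi_0$ and $\Pi_1$ reduces in time $O(m^2)$ to computing $F$ in one binary
network of size $O(m)$ with $q+1$ jobs.
\end{lemma}

\begin{proof}
Label each arc with its carry and forget the phases. For each vertex $y$, add
two sinks to the right part, with arcs from $y$ labeled $0$ and $1$. Now
$\Pi_0$ and $\Pi_1$ are parts of the table $\Pi$.

Give all vertices phase $0$. Directly after each left or right vertex $u$,
insert a \emph{twin} $u'$ of phase $1/2$. Replace each arc $(u,v)$ with label
$b$ by up to four \emph{links} of the same weight. The tail of such a link is
$u$, or $u'$ if $u$ is left. Its head is $v$, or $v'$ if $v$ is right. Its
length is $b$, plus $1/2$ for each end that is a twin. Finally, add a job $*$
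whose release ends the left part and whose deadline begins the right part.
Its weight $W$ is one more than the sum of the old job weights and the weight
of a heaviest path.

For the moment, treat links as arcs. Let $x$ be left and $y$ right. The paths
from $x'$ to $y'$ correspond to the old paths from $x$ to $y$, and they have
twins only at their ends. If $*$ is chosen, the slack of a left--right pair is
its old value of $\tau$, minus $1$, plus $1/2$ for each twin in the pair. So
$(x',y')$ has slack $0$ exactly when $\tau(x,y)=0$. Any other left--right pair
has nonnegative slack exactly when the integer $\tau$ is at least $1$. Thus the
tight plans that contain $*$ correspond to cores. Plans without $*$ weigh less
than $W$. Hence $\Pi(x,y)=F(x',y')-W$ if $F(x',y')\ge W$, and
$\Pi(x,y)=-\infty$ otherwise.

To turn links into arcs, we use chains of new vertices with alternating
phases, joined by arcs of weight $0$ and length $1/2$. Each vertex $v$, twins
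included, gets a chain $v_4,v_3,v_2,v_1,v_0=v$. Its new vertices are placed
directly before $v$ if $v$ is not right, and at the end of the middle part if
$v$ is right. Each right vertex $u$ also gets a chain $u=u^0,u^1,\dots,u^4$,
placed directly after $u$. A link $(u,v)$ of length $h/2$ becomes the arc
$(u,v_h)$ if $u$ is not right, and the arc $(u^h,v)$ if $u$ is right. The ends
of this arc have equal phases, so the length of the link is reproduced. On a
path between twins, a left vertex $v_h$ is followed by $v$, and a right vertex
$u^h$ is preceded by $u$, in both cases with no mark in between. Hence the
slack conditions at the new vertices follow from those at the old ones.
\end{proof}

In a binary network, the middle part can be broken into small pieces. We use
the fact that a few vertices suffice to hit long optimal paths~\cite{UY91}. We
find them deterministically, one scale after another, in the manner of
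Karczmarz and Sankowski~\cite{KS21}. The paths through them are computed by
the doubling method of Keller-Gehrig~\cite{KG85}.

\begin{lemma}\label{lem:hubs}
Let $\cN$ be a binary two-sided network of size at most $m$ with at most $\mu$
jobs, where $1\le\mu\le m$. One can construct $O((m/\mu)\log^2m)$ binary
two-sided networks, in time $\tO(m^\gamma)$ each, with the following
properties. They differ from $\cN$ only in the middle part and its incident
arcs. Each has $O(\mu)$ middle vertices. For every left $s$ and right $t$, the
largest of their values $F(s,t)$ is $F_\cN(s,t)$.
\end{lemma}

\begin{proof}
Let $G$ have all vertices of $\cN$ and the arcs with at least one end in the
middle part. All interior vertices of a path in $G$ are middle vertices. An
\emph{$a$-path} is a path of length $a/2$ in $G$, and $D_a(u,v)$ is the maximum
weight of an $a$-path from $u$ to $v$. The matrix $D_0$ is found by repeated
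squaring. We have $D_1=D_0\otimes M_1\otimes D_0$, where $M_1$ holds the arcs
of $G$ of length $1/2$, and $D_{a+b}=D_a\otimes D_b$. Below, $e\ge0$ ranges
over the integers with $2^e\le2\mu+1$. We compute all $D_{2^e}$ by squaring,
with witnesses.

We construct sets $H_e$ of $O(2^{-e}m\log m)$ vertices such that, whenever
$a\ge2^e-1$ and $D_a(u,v)$ is finite,
\begin{equation}\label{eq:hub}
 D_a(u,v)=D_b(u,z)+D_{a-b}(z,v)\quad\text{for some $z\in H_e$ and $0\le b\le2^e-1$}.
\end{equation}
Let $H_0$ contain all vertices; then $z=u$ and $b=0$ will do. Given $H_e$,
consider each $z\in H_e$ and each $v'$ with $D_{2^e}(z,v')$ finite. Unfolding
the witnesses gives $2^e+1$ distinct vertices that divide a heaviest
$2^e$-path from $z$ to $v'$ into $1$-paths. We obtain at most $m^2$ such sets,
of total size $O(m^2\log m)$. In every subfamily, some vertex hits at least a
$2^e/m$ fraction of the sets. So the greedy algorithm finds a set $H_{e+1}$ of
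size $O(2^{-e}m\log m)$ that hits them all, in time $\tO(m^2)$. If
$a\ge2^{e+1}-1$, then $a-b\ge2^e$ in~\eqref{eq:hub}. In a heaviest path that
realizes~\eqref{eq:hub}, we can therefore replace the $2^e$-path that follows
$z$ by the one we have unfolded. The new path reaches $H_{e+1}$ within length
$(b+2^e)/2$. This proves~\eqref{eq:hub} for $e+1$.

Next we compute the rows $D_b(z,\cdot)$ for $z\in H_e$ and $0\le b<2^{e+1}$.
Stack the rows with $b<2^i$ and multiply them by $D_{2^i}$, which gives the
rows with $2^i\le b<2^{i+1}$. There are $O(m\log m)$ rows for each $e$, so this
takes time $\tO(m^\gamma)$. The columns $D_b(\cdot,z)$ are obtained in the same
way.

For each $e$ and each $z\in H_e$, create a separate chain of vertices $z_b$,
for $-2^{e+1}<b<2^{e+1}$. The phase of $z_b$ is $(\phi(z)+b/2)\bmod1$, and the
arcs $(z_b,z_{b+1})$ have weight $0$. For $b\ge0$, left $x$ and right $y$, add
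the arcs $(x,z_{-b})$ of weight $D_b(x,z)$ and $(z_b,y)$ of weight $D_b(z,y)$,
when these weights are finite. These arcs have length $0$. Each chain has
$O(\mu)$ vertices, and together they have $O(m\log^2m)$. Pack whole chains into
$O((m/\mu)\log^2m)$ groups of $O(\mu)$ vertices, and let each group be the
middle part of one new network.

The slacks of a plan's left--right pairs depend on its passage through the
middle only by way of the length of that passage and its ends $x$ and $y$. A
passage $x,z_{-b},\dots,z_{b'},y$ in a new network can be replaced by a
$(b+b')$-path of the same weight in $\cN$. Conversely, a tight plan of $\cN$
has length at most $\mu$. So its passage, if it has one, is an $a$-path with
$a\le2\mu$. Choose $e$ with $2^e-1\le a<2^{e+1}-1$. By~\eqref{eq:hub}, one of
the chains offers a passage with the same ends, the same length, and at least
the same weight. Plans that avoid the middle part exist in all the networks.
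\end{proof}

\subsection{The Algorithm}

We use two recursive procedures. Algorithm~\Bin\ computes $F$ in a binary
network, and Algorithm~\Runs\ computes $R$ in an arbitrary network. Let the
given network $\cN$ have size $m$ and $q$ jobs. If $q=0$, all entries are
trivial. If $m$ is below a large constant, both procedures use exhaustive
search. Otherwise, put
\[
 L(m)=\sqrt{\log m\log\log m},\qquad K=\lceil2^{L(m)}\rceil,\qquad
 \mu=\lceil m/K\rceil.
\]
Choose cuts $c_0,\dots,c_K$ that divide the list into $K$ \emph{cells} of at
most $\mu$ entries, with cell $k$ between $c_{k-1}$ and $c_k$. The
\emph{forward sweep} is the sequence of networks
\[
 \cN_1=\cN,\qquad \cB_k=(\cN_k)_{<c_k},\qquad \cN_{k+1}=\cN_k/c_k.
\]
The jobs of $\cB_k$ are those with deadlines in cell $k$, and $\cB_K=\cN_K$.
By~\eqref{eq:contract}, we can form $\cN_{k+1}$ once we know $R_{\cB_k}$.

For a fixed $k$, the \emph{backward sweep} starts from a network $\cB^k$, which
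is either $\cB_k$ or $\cB_k$ with sinks added. For $i=k,k-1,\dots,1$ it defines
\[
 \cC_{ik}=(\cB^i)_{>c_{i-1}},\qquad
 \cB^{i-1}=c_{i-1}\backslash\cB^i\quad(i>1).
\]
Then $\cC_{1k}=\cB^1$. By~\eqref{eq:mirror}, we can form $\cB^{i-1}$ once we
know $\revR_{\cC_{ik}}$. The jobs of $\cC_{ik}$ are those with releases in cell
$i$ and deadlines in cell $k$. Their number $q_{ik}$ satisfies $q_{ik}\le\mu$
and $\sum_{i\le k}q_{ik}=q$. For $i<k$, the network $\cC_{ik}$ is two-sided,
and the vertices of cells $i+1,\dots,k-1$ are its middle part.

\paragraph{Algorithm \Bin.}
Carry out the forward sweep. For each $k$, let $\cB^k$ be $\cB_k$ with all the
sinks $\omega_{y,0}$ and $\omega_{y,1/2}$ added. The table $F_{\cB^k}$ contains
$R_{\cB_k}$. By Lemma~\ref{lem:contract}, it also contains $F_\cN(s,t)$ for
$t$ in cell $k$.

To compute $F_{\cB^k}$, carry out the backward sweep. For each $i$, let
$\widehat\cC$ be $\cC_{ik}$ with all the sources $\alpha_{v,0}$ and
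$\alpha_{v,1/2}$ added. The table $F_{\widehat\cC}$ contains
$\revR_{\cC_{ik}}$. By the mirror image of Lemma~\ref{lem:contract}, it also
contains $F_{\cB^k}(s,t)$ for $s$ in cell $i$. The rows of sinks are trivial.

It remains to compute the nontrivial entries of $F_{\widehat\cC}$. This network
has size $O(m)$. Its sources precede all marks and have no entering arcs. Its
sinks follow all marks and have no leaving arcs, since~\eqref{eq:mirror}
creates none. If $i<k$, replace $\widehat\cC$ by the $O(K\log^2m)$ networks of
Lemma~\ref{lem:hubs}, and take the maximum of their tables. If $i=k$, keep
$\widehat\cC$. Each resulting network $\cD$ has $O(\mu)$ entries besides its
sources and sinks. Form $\cD'$ by deleting these sources and sinks and adding
two new sources and two new sinks, of phases $0$ and $1/2$, for each remaining
vertex. Then $\cD'$ has size $O(\mu)$, and we compute $F_{\cD'}$ recursively.
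For a source $s$ and a sink $t$ of $\cD$, the best tight plan with at least two
arcs has weight
\[
 \max_{v,y}\bigl\{M(s,v)+F_{\cD'}(\alpha_{v,\phi(s)},\omega_{y,\phi(t)})
   +M(y,t)\bigr\},
\]
where $M$ refers to $\cD$. The only other candidate is a single arc of length
$0$. If $s$ is a vertex of $\cD'$, omit the first term and use $s$ in place of
$\alpha_{v,\phi(s)}$; treat $t$ in the same way. As there are only two phases,
$O(1)$ matrix products give $F_\cD$.

\paragraph{Algorithm \Runs.}
Carry out the forward sweep. For each $k$, put $\cB^k=\cB_k$ and compute
$R_{\cB_k}$ as follows.
\begin{enumerate}
\item For $i=k,\dots,2$, compute $R$ in the mirror image of $\cC_{ik}$, and
form $\cB^{i-1}$.
\item Compute $R$ in $\cB^1=\cC_{1k}$.
\item For $i=2,\dots,k$, use $R_{\cB^{i-1}}$ and~\eqref{eq:star} to form
$(\cB^i)^*$ for the cut $c_{i-1}$. This is $\cC_{ik}$ with front vertices
added. No path visits two front vertices, so we can compute its table $R$ from
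$i-1$ networks, each of which keeps the front vertices of one cell. Then
Lemma~\ref{lem:split}(b) gives $R_{\cB^i}$.
\end{enumerate}
At the end we know $R_{\cN_K}$, and Lemma~\ref{lem:split}(a) gives
$R_{\cN_{K-1}},\dots,R_{\cN_1}=R_\cN$ in turn.

For each pair $(i,k)$, these steps ask for $R_\cD$ in at most $K$ networks
$\cD$, each of size at most $m$ and with $q_{ik}$ jobs. If $i=k$, then $\cD$
has size at most $2\mu$, and we compute $R_\cD$ recursively. If $i<k$, then
$\cD$ is two-sided and has at most $3\mu$ entries outside its middle part. In
this case we compute $\Pi$, $\Pi_0$ and $\Pi_1$ by Lemma~\ref{lem:binary} and
Algorithm~\Bin, compute $R_{\cD^\circ}$ recursively, and
apply~\eqref{eq:elim}.

\paragraph{Algorithm \Main.}
Let $\cN$ be the input network, and let $c$ be the cut directly before its last
vertex. Compute $R_{\cN_{<c}}$ by Algorithm~\Runs, form $\cN/c$, and find a
heaviest path in it from the first vertex to the last.

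With each finite weight that is computed, we keep a list of input jobs. The
weight of an input job starts with that job as its list. The jobs $*$ of
Lemma~\ref{lem:binary}, the arcs of the input network, and the auxiliary arcs
of weight $0$ start with empty lists. A sum concatenates two lists, and a
maximum inherits the list of a maximizing term; matrix products use witnesses
for this. Subtracting $W$ leaves the list unchanged. The output is the list of
the final path.

\begin{theorem}\label{thm:main}
Let $2\le\gamma\le3$, and suppose that the $(\max,+)$-product of $m\times m$
integer matrices can be computed in time $O(m^\gamma)$. Then, with unit-cost
arithmetic, Algorithm~\Main\ finds a feasible set of maximum weight in time
\[
 n^{(3+\gamma)/2}\cdot2^{O(\sqrt{\log n\log\log n})}.
\]
It is deterministic if the product algorithm is. The finite entries of the
matrices it multiplies have absolute value at most $n^{O(1)}(1+\sum_jw_j)$.
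\end{theorem}

\begin{proof}
\emph{Running time.} Put $\beta=(3-\gamma)/2$. We claim that both procedures
take time $m^\gamma q^\beta2^{O(L(m))}$ on networks of size $m$ with $q\ge1$
jobs.

For each pair $(i,k)$, either procedure calls itself $O(K\log^2m)$ times, on
networks of size $O(m/K)$ with $q_{ik}$ jobs. We count the calls with
$q_{ik}=0$ as nonrecursive work. In Algorithm~\Bin, the nonrecursive work takes
time $\tO(K^3m^\gamma)$. Algorithm~\Runs\ makes, in addition, $O(K^3)$ calls to
Algorithm~\Bin, on networks of size $O(m)$ with at most $q+1$ jobs. So, for a
constant $C\ge1$, the time satisfies
\begin{equation}\label{eq:rec}
 T(m,q)\le CK\log^2m\sum_{q_{ik}>0}T(Cm/K,q_{ik})+m^\gamma q^\beta2^{CL(m)},
\end{equation}
where the first argument of $T$ is an upper bound on the size. This holds for
Algorithm~\Bin, and it holds for Algorithm~\Runs\ once the claim is known for
Algorithm~\Bin.

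We show by induction that $T(m,q)\le Am^\gamma q^\beta2^{BL(m)}$, where
$B=\max\{C,12\}$ and the constant $A\ge2$ covers small $m$. The sum has at most
$K^2$ terms, so concavity gives $\sum q_{ik}^\beta\le K^{2-2\beta}q^\beta$. For
large $m$,
\[
 L(m)-L(Cm/K)\ge\sqrt{\log\log m}\cdot\frac{\log(K/C)}{2\sqrt{\log m}}
 \ge\frac14\log\log m.
\]
Hence the first term of~\eqref{eq:rec} is at most
\[
 C^{1+\gamma}\,K^{3-\gamma-2\beta}\,(\log m)^{2-B/4}\cdot
 Am^\gamma q^\beta2^{BL(m)}.
\]
The exponent of $K$ is $0$, and $2-B/4\le-1$. So for large $m$ each of the two
terms of~\eqref{eq:rec} is at most half of the desired bound. This proves the
claim.

The input network has size $O(n)$ and $n$ jobs, and
$\gamma+\beta=(3+\gamma)/2$. The final path is found in time $O(n^2)$. We store
the lists as shared concatenation trees, creating a node only when both
operands are nonempty. Then each list operation takes constant time, and the
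output is read in time proportional to its length.

\emph{Correctness.} Each step of the two procedures was justified, where it
was described, by Lemmas~\ref{lem:contract}--\ref{lem:hubs}. By induction on
the size, they return $F$ and $R$. In Algorithm~\Main, the network $\cN/c$ has
no jobs, so each of its paths is a plan. By Lemma~\ref{lem:contract}, the final
path has the weight of an optimal feasible set.

The proofs of the lemmas assemble a plan of the original network from plans of
the derived networks by joining paths and taking disjoint unions of job sets.
The lists are concatenated in the same way. So, by induction, the list of each
entry of $F$ or $R$ consists of the lists of the arcs and jobs of a plan that
attains this entry, and likewise for cores. In particular, the output is the
job set of an optimal plan in the input network.

\emph{Size of the numbers.} Let $\Lambda(\cN)$ be one plus the total job weight
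of $\cN$ plus the weight of its heaviest path. A path of $\cN/c$ expands to a
path of $\cN$ and a set of distinct early jobs, so contraction does not
increase $\Lambda$. Neither do its mirror image, the addition of sources and
sinks, or the construction of Lemma~\ref{lem:hubs}. Forming $\cN^*$,
$\cN^\circ$ or the network of Lemma~\ref{lem:binary} at most triples $\Lambda$,
and this happens $O(1)$ times between a call and any one of its subcalls. The
recursion has depth $O(\log n)$. So $\Lambda\le n^{O(1)}(1+\sum_jw_j)$
throughout. Encoding witnesses and $-\infty$ costs another factor $O(n)$.
\end{proof}

We now insert specific products; changing signs turns a $(\min,+)$-product
into a $(\max,+)$-product. Alman and Vassilevska
Williams~\cite[Theorem~2]{AV26} compute the $(\min,+)$-product of $m\times m$
matrices deterministically in time $O(m^{2.9995})$ when the entries are
integers of absolute value $m^{O(1)}$. Essayag and
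Zabokritskiy~\cite[Theorem~1.1]{EZ26} compute it deterministically in time
$O(m^{2.9929729})$ for arbitrary finite real entries, with operations on the
entries counted at unit cost.

\begin{corollary}\label{cor:bounds}
With unit-cost arithmetic, $(1|r_j;p_j{=}p;\mathrm{pmtn}|\sum w_jU_j)$ can be
solved deterministically
\begin{enumerate}
\item[(a)] in time $n^3\,2^{O(\sqrt{\log n\log\log n})}$, without fast matrix
multiplication;
\item[(b)] in time $O(n^{2.9998})$ if all weights are at most $n^{O(1)}$, using
the product of~\cite{AV26};
\item[(c)] in time $O(n^{2.9965})$, using the product of~\cite{EZ26}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (c), take $\gamma=3$ and $\gamma=2.9929729$ in
Theorem~\ref{thm:main}. For (b), take $\gamma=2.9995$ and
$\varepsilon=10^{-5}$. All entries have absolute value $n^{O(1)}$,
so~\cite{AV26} applies to the products of dimension $m\ge n^\varepsilon$.
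Smaller products are computed directly, in time
$O(m^3)=O(n^\varepsilon m^\gamma)$. The total time is
$n^{2.99975+\varepsilon+o(1)}$.
\end{proof}

\section{Final Remarks}

The factor $2^{O(\sqrt{\log n\log\log n})}$ arises because each level of the
recursion loses a polylogarithmic factor. Its hidden constants are large, and
we make no claim of practical efficiency. We do not know whether $O(n^3)$ time
can be achieved without fast matrix multiplication. Nor do we know whether the
exponent $(3+\gamma)/2$ can be lowered to $\gamma$. The excess comes from the
subproblems of size about $\sqrt n$, where each class may hold a single job.

All our formulas rest on the fact that preemptive feasibility is a counting
condition on intervals. This condition is not sufficient when preemption is
forbidden, so the method does not apply as it stands to
$(1|r_j;p_j{=}p|\sum w_jU_j)$. Whether jobs can be added in classes there as
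well is an open question.

\begin{thebibliography}{99}

\bibitem{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse
lopsided graphs. arXiv:2610.06783, 2026.

\bibitem{Bap99}
P.~Baptiste.
Polynomial time algorithms for minimizing the weighted number of late jobs on
a single machine with equal processing times.
\emph{Journal of Scheduling}, 2:245--252, 1999.

\bibitem{BCDJV}
P.~Baptiste, M.~Chrobak, C.~D\"urr, W.~Jawor, and N.~Vakhania.
Preemptive scheduling of equal-length jobs to maximize weighted throughput.
\emph{Operations Research Letters}, 32:258--264, 2004. arXiv:cs/0209033.

\bibitem{EZ26}
I.~B. Essayag and A.~L. Zabokritskiy (Yohananov).
Faster deterministic all-pairs shortest paths with real edge weights.
arXiv:2611.17215, 2026.

\bibitem{Hor74}
W.~A. Horn.
Some simple scheduling algorithms.
\emph{Naval Research Logistics Quarterly}, 21:177--185, 1974.

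\bibitem{KS21}
A.~Karczmarz and P.~Sankowski.
A deterministic parallel APSP algorithm and its applications.
In \emph{Proc.\ SODA}, 2021. arXiv:2101.02311.

\bibitem{KG85}
W.~Keller-Gehrig.
Fast algorithms for the characteristic polynomial.
\emph{Theoretical Computer Science}, 36:309--317, 1985.

\bibitem{Law90}
E.~L. Lawler.
A dynamic programming algorithm for preemptive scheduling of a single machine
to minimize the number of late jobs.
\emph{Annals of Operations Research}, 26:125--133, 1990.

\bibitem{Law94}
E.~L. Lawler.
Knapsack-like scheduling problems, the Moore--Hodgson algorithm and the
`tower of sets' property.
\emph{Mathematical and Computer Modelling}, 20(2):91--106, 1994.

\bibitem{UY91}
J.~D. Ullman and M.~Yannakakis.
High-probability parallel transitive-closure algorithms.
\emph{SIAM Journal on Computing}, 20:100--125, 1991.

\bibitem{VWRP24}
N.~Vakhania, F.~Werner, K.~J. Ram\'irez-Fuentes, and V.~Pacheco-Valencia.
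An overview of some single machine scheduling problems: polynomial algorithms,
complexity and approximability. arXiv:2405.18789, 2024.

\end{thebibliography}

\end{document}
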